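# How Lazy Must a Preconditioner Be? Sharp Refresh Thresholds for Proximal Stochastic Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned variance-reduced methods such as SAPPHIRE rebuild their Hessian approximation only occasionally, in order to save work. We show that with a non-smooth regularizer this laziness can be necessary for convergence, and we determine how much is needed. Suppose the losses are quadratic with Hessian dissimilarity $\tau$, gradients use batches of size $b_g$, and the preconditioner is refreshed every $K$ steps. For general $\zeta$-spectral approximations, the threshold for convergence is $Kb_g\asymp\zeta^2\tau$. For the subsampled Newton preconditioner, redrawn at every step from $b_H$ samples, it is $b_gb_H^2\asymp\tau^3$. Above these thresholds the fixed-preconditioner rate holds. Below them, there is a strongly convex Lasso problem with one bounded coefficient on which, for every sufficiently small learning rate $\eta$, the method oscillates at constant error for $e^{\Omega(1/\eta)}$ epochs. In the second case the Hessian estimates are unbiased and independent of the gradients. The convergence guarantees extend to non-quadratic losses.

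## 1 Introduction

Many estimators in statistical learning solve a regularized empirical risk minimization problem
$$\min_{w\in\mathbb R^p}\ \mathcal R(w):=L(w)+r(w),\qquad L(w)=\frac1n\sum_{i=1}^n\ell_i(w),\tag{rERM}$$
with smooth losses $\ell_i$ and a non-smooth penalty $r$. For ill-conditioned instances, Sun, Frangella and Udell [1] proposed SAPPHIRE. It combines variance-reduced gradients with a proximal mapping in the norm of a sketched Hessian $P$. The user decides when $P$ is rebuilt.

This decision is usually treated as a trade between cost and staleness. We ask about the opposite risk:

> *Can a preconditioner be refreshed too often, even if every refresh is free and accurate?*

When $r=0$, a small learning rate makes every schedule safe [5]. When $r$ has a kink, we find that frequent refreshes can turn gradient noise into a drift away from the solution. Lowering the learning rate slows this drift and the useful descent by the same factor, so it does not help.

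### 1.1 Contributions

1. We prove linear convergence when the preconditioner changes within an epoch. The changes add one term to the contraction factor, and this term does not depend on the learning rate (Theorem 4.1).
2. For preconditioners drawn independently at each step, we improve this term from second to fourth order in the size of their fluctuations (Theorem 4.2).
3. We show that both resulting conditions are necessary, up to absolute constants (Theorem 4.3). For example, single-sample gradients with a refresh at every step require $b_H\gtrsim\tau^{3/2}$, although $O(\tau\log p)$ samples already give a spectral approximation.

### 1.2 Roadmap

Section 2 discusses earlier work. Section 3 recalls the algorithm and explains the drift. Section 4 states the results, and the appendices prove them.

### 1.3 Notation

We write $\|u\|_P^2=\langle u,Pu\rangle$, $t_\pm=\max\{\pm t,0\}$ and $s\wedge t=\min\{s,t\}$. The minimizer of $\mathcal R$ is $w_\star$, and $\operatorname{gap}(w)=\mathcal R(w)-\mathcal R(w_\star)$. The letters $c,C$ denote positive absolute constants. Following [1, 2], $P$ is a *$\zeta$-spectral approximation* of $H$ if $(1-\zeta)P\preceq H\preceq(1+\zeta)P$.

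## 2 Related Work

**Preconditioned variance reduction.** With a fixed preconditioner, the ProxSVRG analysis of Xiao and Zhang [3] applies after a change of variables; see [4]. For smooth objectives, PROMISE [2] uses lazily updated sketches, and the argument of [5] covers changing preconditioners with bounded spectra at small learning rates. Proximal quasi-Newton variants appear in [8, 9]. Our example does not use quasi-Newton updates. It does show that spectral bounds and a small learning rate cannot by themselves guarantee convergence for composite problems.

**Changing metrics.** Two arguments are standard. The first charges a multiplicative factor for each change of metric, as in Combettes and Vũ [6]. The second uses the objective as a Lyapunov function and controls the noise with large batches, as in [7]. Separately, An and Huo [10] study how quickly a preconditioner must stabilize to preserve the Polyak–Ruppert central limit theorem.

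**Bias in stochastic steps.** Adam can fail when its preconditioner depends on the current gradient sample [11]. Gao et al. [12] observe that inequality constraints bias a stochastic SQP direction that is computed first and damped afterwards. Neither mechanism is present here: our preconditioners are chosen before the gradients are sampled, and freezing them restores convergence. Our construction uses the fact that noise keeps proximal iterates off the active set [13]. It also borrows the idea of a Brownian ratchet [14], in which switching rectifies unbiased noise.

### 2.1 Comparison with the analysis of SAPPHIRE

Theorem 4.1 of [1] asserts the fixed-preconditioner rate without restricting the update times. Its proof telescopes squared distances that are measured in different norms when $P$ changes. Theorem 4.3(a) below shows that a restriction is necessary, and our Theorem 4.1 supplies it. The example does not concern the results of [1] that use a single preconditioner.

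**Table 1.** Conditions for convergence on quadratic losses, ignoring constants (and logarithms in the second column).

| Preconditioners | The two standard arguments need | Converges if | Can fail if |
|---|---|---|---|
| Any $\zeta$-spectral approximations | $K\gtrsim\zeta/\eta$ or $b_g\gtrsim\tau$ | $Kb_g\gtrsim\zeta^2\tau$ | $Kb_g\lesssim\zeta^2\tau$ |
| Subsampled Newton, $K=1$, $b_H\gtrsim\tau$ | $b_H\gtrsim\tau/\eta^2$ or $b_g\gtrsim\tau$ | $b_gb_H^2\gtrsim\tau^3$ | $b_gb_H^2\lesssim\tau^3$ |

## 3 SAPPHIRE with Periodic Refreshes

### 3.1 The algorithm

An epoch starts at a snapshot $w_0=\tilde w\in\operatorname{dom}r$. It has $m$ steps, divided into *blocks* of $K$ steps, where $K$ divides $m$. A preconditioner $P\succ0$ is chosen at the start of each block, possibly using the past. Step $k$ draws a fresh batch of $b_g$ indices, with average gradient $\widehat\nabla L$, and computes
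$$v_k=\widehat\nabla L(w_k)-\widehat\nabla L(\tilde w)+\nabla L(\tilde w),\qquad w_{k+1}=\arg\min_w\Big\{\eta r(w)+\eta\langle v_k,w\rangle+\tfrac12\|w-w_k\|_P^2\Big\}.$$
Equivalently, $\Delta_k=w_{k+1}-w_k$ satisfies
$$0\in P\Delta_k+\eta v_k+\eta\,\partial r(w_{k+1}).\tag{1}$$
The next snapshot is $\tilde w^+=\frac1m\sum_{k=1}^m w_k$, which is Option 1 in [1].

The subsampled Newton (SSN) preconditioner is $P=\widehat H+\rho I$, where $\widehat H$ averages the Hessians in an independent batch of size $b_H$. All indices are uniform and drawn with replacement.

### 3.2 How refreshing creates a drift

Suppose $w=(x,y)\in\mathbb R^2$ and $r=\lambda|y|$. The first row of (1) reads
$$x_{k+1}-x_k=-\frac{\eta v_k^x}{P_{xx}}-\frac{P_{xy}}{P_{xx}}(y_{k+1}-y_k).$$
Noise pushes $y$ off zero, and the penalty brings it back. For fixed $P$, the last term sums to zero over each excursion. If $y$ leaves under one preconditioner and returns under another, it need not. Both terms are of order $\eta$, so the second can dominate however small $\eta$ is.

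## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Convexity and dissimilarity).** The function $r$ is proper, closed and convex. Each $\ell_i$ is convex and $C^2$, and $\nabla^2\ell_i(w)\preceq\tau\nabla^2L(w)$ for all $i$ and $w$.

The least such $\tau$ is the Hessian dissimilarity of [1, 2], taken with $\rho=0$.

**Assumption 2 (Preconditioner quality).** Every preconditioner satisfies $\mu P\preceq\nabla^2L(w)\preceq\beta P$ for all $w$, where $\mu>0$. For each epoch there is a matrix $Q$ such that all preconditioners of that epoch satisfy $Q\preceq P\preceq\chi Q$.

Suppose $L$ has quadratic regularity constants $\gamma_\ell,\gamma_u$ and each $P$ is a $\zeta$-spectral approximation of one of its Hessians, as in [1]. Then Assumption 2 holds with $\mu=(1-\zeta)\gamma_\ell$, $\beta=(1+\zeta)\gamma_u$ and $\chi=\beta/\mu$, by taking $Q=\nabla^2L(w_\star)/\beta$.

### 4.2 Convergence under periodic refreshes

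**Theorem 4.1 (General preconditioners).** *Let Assumptions 1 and 2 hold, let $\eta\le1/(2\beta)$, and suppose that*
$$\Gamma:=\frac{8\chi\tau\beta}{b_g}\left(\eta+\frac{12(1-1/\chi)^2}{\mu K}\right)<1.$$
*Then*
$$\mathbb E\operatorname{gap}(\tilde w^+)\le\frac1{1-\Gamma}\left(\frac{10}{\mu\eta m}+2\Gamma\right)\operatorname{gap}(\tilde w).$$
*In particular, each epoch halves the expected gap if $\Gamma\le1/6$ and $\mu\eta m\ge120$.*

Appendix A.2 contains the proof. For $\chi=1$ this is the ProxSVRG bound up to constants. In the noise term, refreshing acts like an extra learning rate of order $(1-1/\chi)^2/(\mu K)$.

Independent refreshes are less harmful, because their first-order effect has mean zero.

**Theorem 4.2 (Independent preconditioners).** *Let Assumption 1 hold and let $K=1$. Suppose the preconditioners are i.i.d., independent of the gradient batches, and have mean $\bar P$. Suppose that for some $\mu>0$ and $\delta\le1/16$, and all $u,w$,*
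$$\mu\bar P\preceq\nabla^2L(w)\preceq\beta\bar P,\qquad P\succeq\bar P/8,\qquad \mathbb E\|(P-\bar P)u\|_{\bar P^{-1}}^2\le\delta^2\|u\|_{\bar P}^2 .$$
*If $b_g\ge C\delta^4\tau\beta/\mu$, $\eta\le c(1\wedge b_g/\tau)/\beta$ and $\mu\eta m\ge C$, then each epoch halves the expected gap.*

Appendix A.3 contains the proof. For quadratic losses the two theorems take a simple form.

**Corollary 4.1 (Quadratic losses).** *Let Assumption 1 hold with quadratic $\ell_i$ and $H=\nabla^2L\succ0$. Let $\eta\le c(1\wedge b_g/\tau)$ and $\eta m\ge C$. Each epoch halves the expected gap in either of the following cases.*

*(a) All preconditioners are $\zeta$-spectral approximations of $H$, with $\zeta\le1/2$, and $Kb_g\ge C\zeta^2\tau$.*

*(b) We have $K=1$, $b_H\ge C\tau$ and $b_gb_H^2\ge C\tau^3$. The preconditioner is SSN with $0\le\rho\le\lambda_{\min}(H)$, conditioned on the event $\widehat H\succeq H/4$, and this event has probability at least $1/2$.*

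The conditioning in (b) is vacuous if every $\nabla^2\ell_i\succeq H/4$, as in the hard instance below. In general $b_H\ge C\tau\log(2p)$ makes the event likely enough. Indeed, the matrix Chernoff bound [17] gives, for $0<t<1$,
$$\Pr\{(1-t)H\preceq\widehat H\preceq(1+t)H\}\ge1-2p\,e^{-t^2b_H/(3\tau)}.\tag{2}$$

### 4.3 Failure below the thresholds

**Theorem 4.3 (Persistent oscillation).** *Suppose that either*

*(a) $0<\zeta\le1/2$ and $Kb_g\le c\,\zeta^2\tau$, or*

*(b) $b_H\ge\tau$ and $Kb_gb_H^2\le c\,\tau^3$.*

*Then there is an instance of (rERM) in dimension $p\le\tau^{C}$ whose losses are quadratic and satisfy $H/4\preceq\nabla^2\ell_i\preceq\tau H$, where $H=\nabla^2L\succ0$. Its regularizer confines one coordinate to $[-1,1]$ and applies an $\ell_1$ penalty to the others. There are also a starting point of gap $1$ and numbers $\eta_0,\rho_0,c'>0$ with the following property.*

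*For every $\eta\le\eta_0$ and $m\ge100/\eta$, with probability at least $1-t\,p\,m^2e^{-c'/\eta}$, each of the first $t$ snapshots has gap at least $1/4$. In case (a), this holds for a rule that always selects a $\zeta$-spectral approximation of $H$. In case (b), it holds for SSN with any $\rho\in[0,\rho_0]$.*

Appendix B contains the proof. The bounded coordinate is $0$ at the solution, but its snapshot values alternate between $[1/2,1]$ and $[-1,-1/2]$. With the usual epoch length $m=\Theta(1/\eta)$, this lasts for $e^{\Omega(1/\eta)}$ epochs.

Theorem 4.3 matches both parts of Corollary 4.1 up to absolute constants. For $\eta m\approx100$ and $\eta\to0$, Theorem 4.1 of [1] would give a contraction factor of at most about $1/50$, which case (a) rules out.

**Remark 4.1.** The proof rests on strict drift inequalities for a single block, whose increments are at most $\tau^{C}\eta K$. These survive a change of $\tau^{-C}$ in total variation to the law of the block, for a large enough $C$. Hence the theorem also holds for sampling without replacement, after each loss is replicated sufficiently often. By (2), it also holds for SSN with $b_H=\lceil C\tau\log\tau\rceil$, conditioned on being a $\frac12$-spectral approximation. For that preconditioner, the threshold on $Kb_g$ lies between $c\tau/\log^2\tau$ and $C\tau$ for every $K$.

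## 5 Conclusion

With a non-smooth regularizer, each preconditioner must be used on enough gradient samples before it is replaced. We have determined this number, up to constants, for general spectral approximations and for SSN refreshed at every step.

For SSN with $K>1$ and $b_H\gg\tau$, our bounds do not meet: they place the threshold on $Kb_g$ between $\tau^3/b_H^2$ and $\tau^2/b_H$, up to logarithms. The hard instance is a worst-case construction with very large $n$, and it does not show how often the effect arises on real data.

# Appendix

## A Proofs for convergence

Condition on the history before an epoch. Put $a_k=\mathbb E\operatorname{gap}(w_k)$ and $A=\sum_{k=1}^ma_k$. By convexity, $\mathbb E\operatorname{gap}(\tilde w^+)\le A/m$.

### A.1 One inner iteration

The following estimate is essentially that of [3], with a general comparison point.

**Lemma A.1.** *Let Assumption 1 hold, and suppose $\nabla^2L\preceq\beta P$ and $\eta\le1/(2\beta)$. If $z\in\operatorname{dom}r$ is determined before the gradient batch of step $k$, then*
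$$\mathbb E\big[\|w_{k+1}-z\|_P^2+2\eta(\mathcal R(w_{k+1})-\mathcal R(z))\big]\le\mathbb E\|w_k-z\|_P^2+\frac{8\eta^2\tau\beta}{b_g}(a_k+a_0).\tag{3}$$

*Proof.* Let $\nu=v_k-\nabla L(w_k)$. By (1),
$$2\eta\big(r(w_{k+1})-r(z)+\langle v_k,w_{k+1}-z\rangle\big)\le\|w_k-z\|_P^2-\|w_{k+1}-z\|_P^2-\|\Delta_k\|_P^2.$$
Smoothness and convexity give $L(w_{k+1})-L(z)\le\langle\nabla L(w_k),w_{k+1}-z\rangle+\frac\beta2\|\Delta_k\|_P^2$. Combining the two leaves the error
$$-2\eta\langle\nu,w_k-z\rangle-2\eta\langle\nu,\Delta_k\rangle-\tfrac12\|\Delta_k\|_P^2.$$
The first term has mean zero. The other two sum to at most $2\eta^2\|\nu\|^2_{P^{-1}}$.

Each $\ell_i$ is convex and $\tau\beta$-smooth in $\|\cdot\|_P$, and $-\nabla L(w_\star)\in\partial r(w_\star)$. Therefore
$$\frac1n\sum_i\|\nabla\ell_i(w)-\nabla\ell_i(w_\star)\|_{P^{-1}}^2\le2\tau\beta\operatorname{gap}(w).$$
Applying this at $w_k$ and $\tilde w$ gives $\mathbb E\|\nu\|_{P^{-1}}^2\le4\tau\beta(a_k+a_0)/b_g$. ∎

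### A.2 Proof for Theorem 4.1

Block $j\ge1$ uses $P_j$ and moves from $\bar w_{j-1}$ to $\bar w_j:=w_{jK}$. Let $S_j$ be the sum of the last term of (3) over this block. Then
$$S:=\sum_jS_j\le\frac{8\eta^2\tau\beta}{b_g}(A+2ma_0).\tag{4}$$

**Movement within blocks.** As in [15], we use earlier iterates as comparison points. Choose the deterministic index in $\{(j-1)K+1,\dots,jK\}$ that minimizes $a_k$. Let $z_j$ be that iterate and $\alpha_j$ its expected gap. Set $z_0=w_0$, $\alpha_0=a_0$ and $S_0=0$.

Sum (3) with $z=z_j$ from the chosen index to the end of block $j$. The objective terms are nonnegative, so
$$\mathbb E\|\bar w_j-z_j\|_{P_j}^2\le S_j.\tag{5}$$
Next sum (3) over all of block $j$ with $z=z_{j-1}$. By (5) and $P_j\preceq\chi P_{j-1}$,
$$\mathbb E\|\bar w_j-z_{j-1}\|_{P_j}^2\le\chi S_{j-1}+S_j+2\eta K(\alpha_{j-1}-\alpha_j).$$
We also have $\mathbb E\|\bar w_{j-1}-z_{j-1}\|^2_{P_j}\le\chi S_{j-1}$. The $\alpha_j$ telescope, and we obtain
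$$V:=\sum_j\mathbb E\|\bar w_j-\bar w_{j-1}\|_{P_j}^2\le6\chi S+4\eta Ka_0.\tag{6}$$

**Cost of changing norms.** Let $u_j=\bar w_j-w_\star$. Summing (3) with $z=w_\star$ gives
$$2\eta A\le S+\sum_j\mathbb E\big[\|u_{j-1}\|_{P_j}^2-\|u_j\|_{P_j}^2\big].$$
Write $P_j=Q+D_j$ and $\delta=1-1/\chi$. Then $0\preceq D_j\preceq\delta P_j$ and $D_j\preceq(\chi-1)P_{j-1}$. The $Q$-terms telescope. Together with the $D_1$-term they contribute at most $\|u_0\|^2_{P_1}\le2a_0/\mu$.

For $j\ge2$, expand around $z=z_{j-1}$:
$$\begin{aligned}\|u_{j-1}\|_{D_j}^2-\|u_j\|_{D_j}^2&\le\|\bar w_{j-1}-z\|_{D_j}^2+2\langle D_j(z-w_\star),\bar w_{j-1}-\bar w_j\rangle\\&\le\|\bar w_{j-1}-z\|_{D_j}^2+\frac{\mu\eta K}2\|z-w_\star\|_{P_j}^2+\frac{2\delta^2}{\mu\eta K}\|\bar w_j-\bar w_{j-1}\|_{P_j}^2.\end{aligned}$$
The first two terms have means at most $(\chi-1)S_{j-1}$ and $\eta K\alpha_{j-1}$. Since $K\sum_{j\ge1}\alpha_j\le A$, inequality (6) yields
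$$\eta A\le\frac{2a_0}\mu+\chi S+\frac{2\delta^2V}{\mu\eta K}\le\frac{10a_0}\mu+\chi S\Big(1+\frac{12\delta^2}{\mu\eta K}\Big).$$
By (4), $A\le10a_0/(\mu\eta)+\Gamma(A+2ma_0)$. Rearranging proves the theorem. ∎

### A.3 Proof for Theorem 4.2

Change variables so that $\bar P=I$. Lemma A.1 and (4) apply with $8\beta$ in place of $\beta$. Taking $z=w_k$ in (3) and summing gives
$$V:=\sum_k\mathbb E\|\Delta_k\|^2\le8(2\eta a_0+S).$$

Fix $k$ and put $D=P-I$ and $u_k=w_k-w_\star$. Let $\Delta_k'$ be the step from $w_k$ with the same $v_k$ and preconditioner $I$. Monotonicity of $\partial r$ gives $\langle P\Delta_k-\Delta_k',\Delta_k-\Delta_k'\rangle\le0$. Hence $\|\Delta_k-\Delta_k'\|\le8\|D\Delta_k'\|$.

The matrix $D$ is independent of $(u_k,\Delta_k')$. In root mean square norm, using $\delta\le1/16$,
$$\|\Delta_k-\Delta_k'\|_{L^2}\le8\delta\|\Delta_k'\|_{L^2}\le16\delta\|\Delta_k\|_{L^2}.$$
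Independence also gives $\mathbb E\langle Du_k,\Delta_k'\rangle=0$. Consequently,
$$2|\mathbb E\langle Du_k,\Delta_k\rangle|\le32\delta^2\|u_k\|_{L^2}\|\Delta_k\|_{L^2}\le\eta a_k+\frac{512\delta^4}{\mu\eta}\mathbb E\|\Delta_k\|^2.$$
Moreover,
$$\|u_k\|_P^2-\|u_{k+1}\|_P^2\le\|u_k\|^2-\|u_{k+1}\|^2+\|\Delta_k\|^2-2\langle Du_k,\Delta_k\rangle.$$
Summing (3) with $z=w_\star$ now gives
$$2\eta A\le\frac{2a_0}{\mu}+S+\eta(A+a_0)+\Big(1+\frac{512\delta^4}{\mu\eta}\Big)V.$$
Substitute the bounds on $V$ and $S$, and use $\mu\eta\le1$:
$$A\le\frac{Ca_0}{\mu\eta}+\frac{C\tau\beta}{b_g}\Big(\eta+\frac{\delta^4}\mu\Big)(A+2ma_0).$$
The hypotheses imply $A/m\le a_0/2$. ∎

### A.4 Proof for Corollary 4.1

For (a), apply Theorem 4.1 with $\mu=1-\zeta$, $\beta=1+\zeta$ and $\chi=\beta/\mu\le3$. Then $1-1/\chi\le2\zeta$.

For (b), before conditioning we have $\mathbb E\|(\widehat H-H)u\|_{H^{-1}}^2\le(\tau/b_H)\|u\|_H^2$. Conditioning at most doubles the mean of a nonnegative quantity. Thus $H/4+\rho I\preceq\bar P\preceq2H+\rho I$, and $P\succeq\bar P/8$. Since the mean minimizes mean squared deviation, Theorem 4.2 applies with $\mu=1/3$, $\beta=4$ and $\delta^2=32\tau/b_H$. ∎

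## B Proofs for non-convergence

We construct the instance, analyze a scalar model of one penalized coordinate, and transfer its drift to the algorithm. A concentration argument then finishes the proof.

### B.1 The instance

Put $N=Kb_g$ and $\pi_0=2^{-15}$. We choose three absolute constants in order: a large $G\ge1$, a small $\delta_0\le1/4$, and the small $c$ of the theorem. Below, $C$ and $O(\cdot)$ may depend on $G$, but not on $\delta_0$ or $c$. Either hypothesis forces $\tau\ge1/c$.

Define a random variable $\omega$ and numbers $\delta,\gamma$ as follows.

- **Case (a).** Set $\omega=0$ and $\gamma=\delta=\delta_0\zeta$.
- **Case (b).** Let $T=\lfloor\delta_0^2\tau\rfloor$. Set $\omega=(T-1)/4$ with probability $1/T$, and $\omega=-1/4$ otherwise. Set $\gamma=\delta^2=(T-1)/(16b_H)$.

In both cases $\mathbb E\omega=0$, $\mathbb E|\omega|\le1/2$ and $\delta\le\delta_0$. Let $\lambda=G/\gamma$, so that $\lambda\delta^2\le G$. For small $c$, the hypotheses give
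$$\lambda^2N\le\tau/16\ \text{ in both cases},\qquad\lambda^2N\le\delta^2b_H\ \text{ in case (b)}.\tag{7}$$
Indeed, the second inequality is $16^3G^2Nb_H^2\le(T-1)^3$, and it implies the first. In case (a), the first is $16G^2N\le\delta_0^2\zeta^2\tau$.

Write $w=(x,y)\in\mathbb R\times\mathbb R^d$, so $p=d+1$. On $\mathbb R^d$ we use
$$\langle y,y'\rangle=\frac1d\sum_iy_iy_i',\qquad\|y\|_1=\frac1d\sum_i|y_i|.$$
The all-ones vector $\mathbf 1$ then has norm one. Rescaling $y$ by $\sqrt d$ recovers the Euclidean convention.

Let $U=0$ with probability $1-\pi_0/N$, and otherwise let $U$ be uniform on $\{1/256,2/256,\dots,1\}$. Take $d$ to be a large multiple of $256N/\pi_0$. Fix a vector whose entries have the empirical distribution of $8\lambda N(U-\mathbb EU)$. Let $\xi$ be a uniformly random permutation of it, independent of $\omega$. Its entries sum to zero, and
$$\mathbb E\xi=0,\qquad\|\xi\|^2\le\lambda^2N,\qquad\mathbb E\langle\xi,y\rangle^2\le\frac{\tau}{d-1}\|y\|^2.\tag{8}$$

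Define
$$\ell_{\xi,\omega}(w)=\tfrac12\|w\|^2+\tfrac12(x+\langle\xi,y\rangle)^2+\tfrac\omega2\|y-x\mathbf 1\|^2,\qquad r(w)=\lambda\|y\|_1+\iota_{[-1,1]}(x),$$
where $\iota$ is the convex indicator function. Listing the pairs $(\xi,\omega)$ with suitable multiplicities gives a finite sum.

By (7) and (8), $I/2\preceq\nabla^2\ell_{\xi,\omega}\preceq\tau I$. The mean Hessian $H=\operatorname{diag}(2,I+\mathbb E\,\xi\otimes\xi)$ lies between $I$ and $2I$. This gives the bounds on $\nabla^2\ell_i$ in the theorem. Also $w_\star=0$ and $\operatorname{gap}(w)\ge x^2$. We start at $(1,0)$, which has gap one.

Put $h=\eta K$. Apart from the ridge $\rho I$, both preconditioners have the form
$$P=\begin{pmatrix}2+\theta&(\bar\xi-g)^*\\ \bar\xi-g&(1+\theta)I+\Xi\end{pmatrix}\succeq\tfrac12I,$$
where $^*$ denotes the adjoint.

- **Case (a).** Take $\theta,\bar\xi,\Xi$ to be zero. Set $g_i=\delta$ if $|y_i|\ge\lambda h/16$ at the start of the block, and $g_i=0$ otherwise. For large $d$, $\|P-H\|\le\delta+\tau/(d-1)\le\zeta/2$, so $P$ is a $\zeta$-spectral approximation.
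- **Case (b).** For SSN, $\theta,\bar\xi,\Xi$ are the Hessian-batch averages of $\omega,\xi,\xi\otimes\xi$, and $g=\theta\mathbf 1$.

In case (b), $\theta\ge-1/4$ is independent of the sampled vectors, and
$$\mathbb E\theta=0,\qquad\mathbb E\theta^2=\delta^2,\qquad\mathbb E\theta^4\le3\delta^4+16\delta^6\le4\delta^4,\qquad\mathbb E\|\bar\xi\|^2\le\delta^2.\tag{9}$$
In both cases $q:=1/(1+\theta)$ satisfies $0<q\le4/3$, $\mathbb Eq\ge1$ and $\Pr\{q\ge1/2\}\ge1/2$.

### B.2 A scalar model

Let $\operatorname{soft}(u,t)=\operatorname{sign}(u)(|u|-t)_+$. Let $W_0,\dots,W_{K-1}$ be independent sums of $b_g$ independent copies of $U$, also independent of $\theta$. For $|s|\le16$ and $Y_0\in\mathbb R$, define
$$Y_{k+1}=\operatorname{soft}(Y_k+qf_k,\ q/K),\qquad f_k=sW_k-\kappa/K,\qquad\kappa=sN\,\mathbb EU.\tag{10}$$
Since $|\kappa|\le1/4$ and $\mathbb E\sum_kW_k\le\pi_0$,
$$\mathbb E\Big[\sum_k|Y_{k+1}-Y_k|\ \Big|\ \theta\Big]\le2.\tag{11}$$
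Set $B=\frac\delta2\mathbb I\{|Y_0|\ge1/16\}$ in case (a), and $B=\theta/(2+\theta)$ in case (b). This is the coefficient that converts movement of $Y$ into movement of $x$.

**Lemma B.1.** *For sufficiently large $G$, there is a $C\delta$-Lipschitz function $\phi$ with $\phi(0)=0$ such that, for all $Y_0$ and all $s\in[-1/(4N),16]$,*
$$\lambda\,\mathbb E\big[B(Y_K-Y_0)+\phi(Y_K)-\phi(Y_0)\big]\le\tfrac1{32}-2\,\mathbb I\{s\ge2\}.$$

*Proof.* In this range $f_k\ge-1/(4K)$. Since soft thresholding is monotone and nonexpansive,
$$(Y_K)_-\le\big((Y_0)_--\tfrac34q\big)_+,\qquad(Y_K)_+\le\big((Y_0)_+-\tfrac34q\big)_++16q\sum_kW_k.\tag{12}$$
Taking expectations gives
$$\mathbb E(Y_K)_--(Y_0)_-\le-\tfrac12\big((Y_0)_-\wedge\tfrac14\big),\qquad\mathbb E|Y_K|-|Y_0|\le22\pi_0-\tfrac12\big(|Y_0|\wedge\tfrac14\big).\tag{13}$$

Let $\bar B=0$ in case (a), and $\bar B=\mathbb E[qB]/\mathbb Eq$ in case (b). Then $\mathbb E|B|+|\bar B|\le3\delta$. Define
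$$\Lambda(Y_0)=\mathbb E[(B-\bar B)(Y_K-Y_0)],\qquad\psi(Y)=\big((Y-\tfrac1{16})\wedge(\tfrac5{16}-Y)\big)_+.$$
The constants $c_1,C_1,c_2$ in the next three steps do not depend on $G$.

*Step 1: $\Lambda(Y_0)\le-c_1\gamma\psi(Y_0)$ for $Y_0\ge0$.*

In case (a), $\Lambda=0$ for $Y_0<1/16$. For $Y_0\ge1/16$, (12) gives $\Lambda\le\frac\delta2(16\pi_0-\frac1{16})\le-\delta/64$.

In case (b), (10) reduces to Lindley's recursion [16], $Y_{k+1}=(Y_k+q(f_k-1/K))_+$. Let $\Sigma$ be the sum of the numbers $f_k-1/K$. Let $M$ be their largest suffix sum, allowing the empty suffix. Then $Y_K=\max\{Y_0+q\Sigma,qM\}$, so
$$F(\theta):=\frac{Y_K-Y_0}q=\max\{\Sigma,\ M-(1+\theta)Y_0\}.$$
For fixed $W_k$, the function $F$ is nonincreasing in $\theta$, whereas $B$ is increasing. Let $\theta'$ be an independent copy of $\theta$, with corresponding $q',B'$. Then
$$\Lambda(Y_0)=\frac{\mathbb E\big[qq'(B-B')(F(\theta)-F(\theta'))\big]}{2\,\mathbb Eq},$$
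and the integrand is never positive.

Suppose $Y_0\le5/16$. With probability at least $1-\pi_0$, all $W_k$ vanish. If also $\theta,\theta'\le1$, both runs end at zero by (12). The integrand is then at most $-Y_0(\theta-\theta')^2/18$. By (9),
$$\mathbb E[(\theta-\theta')^2;\ \theta,\theta'\le1]\ge2\delta^2-\mathbb E[(\theta-\theta')^2(\theta^2+\theta'^2)]\ge2\delta^2-10\delta^4\ge\delta^2.$$
This proves Step 1, because $\psi(Y_0)\le Y_0$ and $\psi$ vanishes above $5/16$.

*Step 2: $\Lambda(Y_0)\le C_1\delta(|Y_0|\wedge\frac14)$ for $Y_0<0$.*

The map $Y_0\mapsto Y_K$ is monotone and nonexpansive. So the net increments from $Y_0$ and from $0$ differ by at most $|Y_0|$. Since $\Lambda(0)\le0$, we get $\Lambda(Y_0)\le3\delta|Y_0|$. Inequality (11) also gives $\Lambda(Y_0)\le6\delta$.

*Step 3: $\mathbb E\psi(Y_K)\ge c_2$ if $s\ge2$ and $|Y_0|\le1/8$.*

With probability at least $\pi_0/4$, we have $q\ge1/2$ and exactly one of the $N$ copies of $U$ is nonzero. Fix $q$ and the position of this copy, and regard $Y_K$ as a function of its value $u\in[0,1]$. This function is $22$-Lipschitz and vanishes at $u=0$. At $u=1$ it is at least $Y_0+q(s-5/4)\ge1/4$. Hence one of the 256 possible values of $u$ gives $Y_K\in[1/8,1/4]$, where $\psi\ge1/16$.

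*Step 4: the potential.* Put
$$\phi(Y)=-\bar BY-c_1\gamma\psi(Y)+2C_1\delta Y_-+32|Y|/\lambda.$$
It is $C\delta$-Lipschitz because $1/\lambda\le\gamma\le\delta$. By Steps 1 and 2 and (13), the left side of the lemma is at most
$$-c_1G\,\mathbb E\psi(Y_K)+704\pi_0-16\big(|Y_0|\wedge\tfrac14\big).$$
Here $704\pi_0\le1/32$. If $|Y_0|>1/8$, the last term is at most $-2$. If $|Y_0|\le1/8$ and $s\ge2$, the first term is at most $-2$ once $G\ge2/(c_1c_2)$. ∎

### B.3 Drift over one block

Condition on the history before a block, and index its iterates by $0,\dots,K$. Assume $\|y_0\|_\infty,\|\tilde y\|_\infty\le2\varepsilon$, where $\varepsilon\le1/(100N)$.

We write $C'$ for quantities bounded by a fixed power of $\tau$, independently of $d,\varepsilon,\rho,\eta$. The numbers $N,\lambda$, and $b_H$ in case (b), are of this kind. We write $o(1)$ for a term bounded by $C'(d^{-1/2}+\varepsilon+\rho+\eta)$, and $o(h)$ for $h\cdot o(1)$. We make these terms small by choosing $d\le\tau^{C}$ large, then $\varepsilon$ and $\rho_0$ small, and finally $\eta_0$ small.

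By (1), $\|\Delta_k\|\le2\eta(\|v_k\|+\lambda)\le C'\eta$. The individual rows of (1) then show that each coordinate moves by at most $C'\eta$ per step. The ridge $\rho I$ amounts to adding $\rho\Delta_k/\eta=o(1)$ to $v_k$, and we absorb it there.

Let $\hat\xi_k,\hat\omega_k$ be the gradient-batch averages. In every coordinate,
$$v_k^x=2x_0+\hat\omega_k(x_0-\tilde x)+o(1),\qquad v_k^y=(\hat\xi_k-\hat\omega_k\mathbf 1)(x_0-\tilde x)+o(1).\tag{14}$$

We need one stability fact. Suppose a second sequence $w_k^\circ$ starts at $w_0$ and satisfies (1), with the same $P$ and $v_k$, but with a residual $\varrho_k$ in place of $0$. Monotonicity of $\partial r$ gives
$$\|w_{k+1}-w_{k+1}^\circ\|_P\le\|w_k-w_k^\circ\|_P+\|\varrho_k\|_{P^{-1}}.$$
Since $P\succeq I/2$, it follows that
$$\|w_K-w_K^\circ\|\le2\sum_k\|\varrho_k\|.\tag{15}$$

**Lemma B.2.** *Let $\Phi(w)=x+\frac{\lambda h}d\sum_i\phi\big(y_i/(\lambda h)\big)$. With the parameters chosen as above:*

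1. *If $\tilde x\ge1/2$ and $-0.9\le x_0\le\tilde x+1/(32N)$, then $\mathbb E\Phi(w_K)-\Phi(w_0)\le-h/8$.*
2. *If $|y_{0,i}|\ge\varepsilon/4$, then $\mathbb E|y_{K,i}|-|y_{0,i}|\le-h/8$.*

*Proof. Comparison with the model.* Starting at $w_0^\circ=w_0$, define
$$y_{k+1}^\circ=\operatorname{soft}\big(y_k^\circ-q\eta\hat\xi_k(x_0-\tilde x),\ q\eta\lambda\big),\qquad x_{k+1}^\circ=\Pi_{[-1,1]}\Big(x_k^\circ+\frac{\langle g,\Delta y_k^\circ\rangle}{2+\theta}\Big).$$
Here $\Pi$ is the projection, and $\Delta$ denotes a one-step increment. Each coordinate of $y^\circ/(\lambda h)$ follows (10) with $s=8(\tilde x-x_0)$. The residuals of this sequence are
$$\varrho_k^x=\eta v_k^x+\langle\bar\xi,\Delta y_k^\circ\rangle,\qquad\varrho_k^y=(\bar\xi-g)\Delta x_k^\circ+\Xi\Delta y_k^\circ+\eta\big(v_k^y-\hat\xi_k(x_0-\tilde x)\big).$$

We bound their sum over the block in three parts.

- The model is independent of the vectors $\xi$ in the Hessian batch. By (8), the terms $\langle\bar\xi,\Delta y^\circ_k\rangle$ and $\Xi\Delta y^\circ_k$ contribute $o(h)$ in $L^2$.
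- Conditionally on the Hessian batch, the terms containing $v_k$ contribute $O(h)+o(h)$ in mean, by (14) and $\mathbb E|\hat\omega_k|\le1/2$.
- Conditionally on the Hessian batch, $\sum_k|\Delta x_k^\circ|$ has mean at most $2(\delta+|\theta|)\lambda h$, by (11).

Put $Z=\delta+|\theta|+\|\bar\xi\|$, so that $\|\bar\xi-g\|\le Z$. By (9), $\mathbb EZ^2\le C\delta^2$ and $\mathbb E[Z^2(\delta+|\theta|)]\le C\delta^3$. Therefore (15) and $\lambda\delta^2\le G$ give
$$\mathbb E\big[Z\|w_K-w_K^\circ\|\big]\le C\delta h+o(h),\qquad\mathbb E\big[Z|x_K-x_0|\big]\le Ch+o(h).\tag{16}$$

*Part 1.* For small $\eta$, the block does not reach $x=-1$. The constraint at $x=1$ can only lower $x$. Summing the first row of (1) thus gives
$$x_K-x_0\le\frac{\langle g-\bar\xi,\ y_K-y_0\rangle-\eta\sum_kv_k^x}{2+\theta}.$$
By (14), the term containing $v_k^x$ has mean $-hx_0+O(\delta h)+o(h)$.

Replace $y_K$ by $y_K^\circ$ here and in the sum defining $\Phi(w_K)$. By (16), this costs $O(\delta h)+o(h)$ in expectation. The remaining term in $\bar\xi$ is $o(h)$ by (8). Since $g_i/(2+\theta)$ is the coefficient $B$ for coordinate $i$, Lemma B.1 gives
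$$\mathbb E\Phi(w_K)-\Phi(w_0)\le h\big(-x_0+\tfrac1{32}-2\,\mathbb I\{s\ge2\}+C\delta+o(1)\big).$$
If $s<2$, then $x_0>1/4$. If $s\ge2$, then $-x_0-2\le-1$. In both cases the bound is at most $-h/8$ once $\delta_0$ and the $o(1)$ term are small.

*Part 2.* For small $\eta$, coordinate $i$ keeps its sign $\sigma$ throughout the block. Summing its row of (1) gives
$$y_{K,i}-y_{0,i}=q\Big[-\sigma\lambda h-\eta\sum_kv_{k,i}^y+g_i(x_K-x_0)-\frac1{b_H}\sum_l\xi_i^l\big(x_K-x_0+\langle\xi^l,y_K-y_0\rangle\big)\Big].$$
Here $\xi^l$ are the vectors in the Hessian batch, and the last term is absent in case (a). After multiplication by $q$, the second term has mean $o(h)$ by (14). The third has mean $O(h)+o(h)$ by (16).

For the last term, draw independent uniform indices $j_l\in\{1,\dots,d\}$. Obtain $\xi'^l$ from $\xi^l$ by exchanging entries $i$ and $j_l$. The primed vectors are independent of the $j_l$, and $\xi_i^l=\xi'^l_{j_l}$. Hence $\xi_i^l$ has mean zero given the primed vectors, $\theta$ and the gradient batches.

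Rerun the block with the primed preconditioner and the gradients (14) without their $o(1)$ terms. Since $\|\xi^l-\xi'^l\|=o(1)$, inequality (15) shows that the endpoint changes by $o(h)$. We may therefore replace the factor multiplying $\xi_i^l$ by its primed version, at a cost of $o(h)$. The resulting expression has mean zero.

Since $\mathbb Eq\ge1$, the drift of $|y_i|$ is at most $h(-\lambda+C+o(1))$. As $\lambda\ge G/\delta_0$, this is at most $-h/8$ for small $\delta_0$. ∎

### B.4 Proof for Theorem 4.3

Consider an epoch with $\tilde x\in[1/2,1]$ and $\|\tilde y\|_\infty\le\varepsilon$. Stop it at the first block boundary where $\|y\|_\infty>2\varepsilon$ or $x>\tilde x+1/(32N)$. Up to and including that time, $|\Phi(w)-x|\le C\delta\|y\|_1\le\varepsilon$.

We follow $p$ processes $X_j$ at the block boundaries, each with a level $X_*$. The first is $\Phi$, with $X_*=-0.85$. The others are the $|y_i|$, with $X_*=\varepsilon/4$. Before stopping, their increments are bounded by $C'h$. By Lemma B.2, each has conditional drift at most $-h/8$ whenever $X_j>X_*$.

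By the Azuma–Hoeffding inequality, the centered increments of a stopped process over $J$ given consecutive blocks sum to more than $\varepsilon/4+Jh/16$ with probability at most
$$\exp\Big(-\frac{(\varepsilon/4+Jh/16)^2}{8J\,C'^2h^2}\Big)\le e^{-c'/\eta}.$$
Here $c'>0$ does not depend on $J$ or $\eta$. With probability at least $1-pm^2e^{-c'/\eta}$, this happens for no process and no interval.

On this event, sum the increments since the last boundary at which the process was at most $X_*$, or since the start if there is none. Up to and including the stopping time, this gives
$$X_j\le\max\{X_0-jh/16,\ X_*+C'h\}+\varepsilon/4.$$
For small $\eta$, all inner iterates up to that time therefore satisfy
$$x_k\le\max\{\tilde x-k\eta/16,\,-0.85\}+3\varepsilon,\qquad\|y_k\|_\infty\le\max\{\varepsilon-k\eta/16,\ \varepsilon/4\}+\varepsilon/2.$$
Since $3\varepsilon<1/(32N)$, the epoch is never stopped.

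For $a\ge0$ we have $\frac1m\sum_{k=1}^m(a-k\eta/16)_+\le8a^2/(\eta m)$. Using $\eta m\ge100$, the next snapshot satisfies
$$\tilde x^+\le-0.82+\frac{8(1.85)^2}{100}<-\frac12,\qquad\|\tilde y^+\|_\infty\le\frac{3\varepsilon}4+\frac{8\varepsilon^2}{100}\le\varepsilon.$$

The problem and both preconditioning rules are invariant under $w\mapsto-w$. The same argument therefore applies to the next epoch with signs reversed. By a union bound, with probability at least $1-t\,p\,m^2e^{-c'/\eta}$, each of the first $t$ snapshots has $|\tilde x|\ge1/2$ and hence gap at least $1/4$. ∎
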